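# Pseudo-derandomizing learners for general circuits at polynomial cost, infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oliveira and Santhanam [OS18] showed that a quasi-polynomial time randomized learner for polynomial size circuits can be made pseudodeterministic on infinitely many input lengths, with the running time rising to $2^{n^\gamma}$. They raised the problem of keeping the running time comparable to the original. We solve this problem for polynomial and quasi-polynomial time learners, under their hypotheses and again on infinitely many input lengths. Learning is with membership queries, under the uniform distribution, to any constant accuracy.

**General circuits.** If $\mathsf{P/poly}$ is learnable in randomized polynomial time, then it is learnable in pseudodeterministic polynomial time on infinitely many input lengths. Behind this is a lower bound: under the same hypothesis, $\mathsf{BPE}$ with one bit of advice requires circuits of size $2^{\Omega(n)}$ infinitely often.

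**Self-learners.** Let $\mathfrak C$ contain $\mathcal{TC}^0$ and be closed under composition. If $\mathfrak C$ is learnable by uniform $\mathfrak C$-circuits of quasi-polynomial size, then it is learnable in pseudodeterministic quasi-polynomial time on infinitely many input lengths.

## 1 Introduction

### 1.1 Context and Motivation

A randomized algorithm is *pseudodeterministic* if almost all of its runs give the same answer [GG11]. For a learner, Oliveira and Santhanam [OS18] require almost all runs to make the same set of queries and to return the same hypothesis. They proved that learners for strong circuit classes can be put in this form without any hardness assumption. The learner itself yields a circuit lower bound, and the lower bound yields a pseudorandom generator.

This conversion is expensive. Theorems 2 and 13 of [OS18] start from quasi-polynomial time and end with time $2^{n^\gamma}$, for any fixed $\gamma>0$. In Section 3.3 of that paper the authors ask for a comparable running time, and observe that their techniques do not seem to provide it.

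The obstacle is the strength of the lower bound. To derandomize a polynomial time learner in polynomial time, one needs a function of exponential circuit complexity. The arguments that derive lower bounds from randomized learners [FK09, KKO13, Vol14, OS17] make a single case distinction on the complexity of $\mathsf{PSPACE}$, and fall far short of this. We show that exponential lower bounds do follow.

### 1.2 Pseudoderandomization for general circuits

**Theorem 1** (Polynomial overhead). *Suppose that $\mathsf{P/poly}$ can be learned to any constant accuracy in randomized polynomial time. Then, for all constants $k\ge1$ and $\varepsilon>0$, circuits of size $n^k$ can be pseudodeterministically learned to accuracy $\varepsilon$ in polynomial time, on infinitely many input lengths $n$.*

**Theorem 2** (Exponential lower bounds from randomized learning). *Under the hypothesis of Theorem 1, there are $\delta>0$ and a language in $\mathsf{BPE}/1$ that requires circuits of size $2^{\delta n}$ on infinitely many input lengths $n$.*

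Here $\mathsf{BPE}/1$ is randomized time $2^{O(n)}$ with one advice bit per input length. Bounded error is required only under the correct advice.

Both theorems come from a pseudodeterministic construction of hard truth tables. We describe exhaustive searches by *programs*, and call the number of variables being searched over the *width*. A program of large width can find a hard truth table by brute force. We arithmetize this program into a sequence of polynomials. If they all have small circuits, we learn them one after another and obtain the program's output quickly.

Otherwise, one of the polynomials is hard, and it gives a pseudorandom generator. We then write a second program, which searches the outputs of the generator for a table that the learner fails to learn. Its width is larger only by a constant factor, while the hardness it achieves is raised to a large power. After enough repetitions, either some program can be evaluated by learning, or the width is logarithmic in the hardness and brute force takes polynomial time.

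**Related work.** The repetition is the *iterated win-win* method of Chen, Lu, Oliveira, Ren and Santhanam [CLO+23], which is the work closest to ours. They construct elements of any dense polynomial time decidable property, pseudodeterministically in polynomial time and infinitely often. In particular, their theorem gives hard truth tables from a deterministic natural property.

A randomized learner does not supply such a property. It gives only a randomized test, whose acceptance probability may be arbitrary on some tables. When this test is derandomized inside an exhaustive search, a single exceptional table can spoil the search, and a uniform reconstruction has no way to find that table. We therefore argue with non-uniform hardness throughout, and let the learner take the place of the uniform reconstruction.

Learning a self-reducible sequence of functions goes back to [IW01, TV07, FK09], and the layered arithmetization to [She92, GKR15, CT21]. Like [CLO+23], we use the generator of Shaltiel and Umans [SU05]. Lower bounds for randomized classes with an oracle for circuit minimization appear in [IKV18, HLR23].

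### 1.3 Pseudoderandomization for self-learners

The next theorem has the hypothesis of [OS18, Theorem 13]. Its special case $\mathfrak C=\mathsf{P/poly}$ has the hypothesis of [OS18, Theorem 2].

**Theorem 3** (Quasi-polynomial overhead). *Let $\mathfrak C$ be a circuit class that contains $\mathcal{TC}^0$ and is closed under composition. Suppose that polynomial size $\mathfrak C$-circuits can be learned to any constant accuracy and confidence by uniform $\mathfrak C$-circuits of quasi-polynomial size. Then, for all constants $d,k\ge1$ and $\varepsilon>0$, the class $\mathcal C_d(n^k)$ can be pseudodeterministically learned to accuracy $\varepsilon$ in quasi-polynomial time, on infinitely many input lengths.*

| Assumed randomized learner | [OS18] | This paper |
|---|---|---|
| $\mathsf{P/poly}$, polynomial time | $2^{n^\gamma}$ | polynomial |
| $\mathsf{P/poly}$, quasi-polynomial time | $2^{n^\gamma}$ | quasi-polynomial |
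| Self-learner as in Theorem 3 | $2^{n^\gamma}$ | quasi-polynomial |

Table 1: Running time of the resulting pseudodeterministic learner. Every entry holds on infinitely many input lengths.

Our results share the limitations of those they improve. The hypotheses fail under standard cryptographic assumptions, and the good input lengths may be very sparse. We do not handle all input lengths, learners that run in sub-exponential time, or classes without threshold gates. Section 5.3 shows that the assumption on the class cannot simply be dropped without proving new unconditional lower bounds.

## 2 Preliminaries

The size of a circuit counts its inputs and wires. Constants are free, so fixing inputs never increases size. We identify a Boolean function with its truth table $y$, and write $\mathsf{CC}(y)$ for its circuit complexity. Logarithms are to base 2.

Throughout, $M$ is a sufficiently large power of two. All fields have characteristic two and size $\mathrm{poly}(M)$, so their arithmetic can be tabulated in time $\mathrm{poly}(M)$. Field elements are written as vectors over $\mathrm{GF}(2)$.

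### 2.1 Learning

A learner has oracle access to $f:\{0,1\}^n\to\{0,1\}$. It has *accuracy* $\varepsilon$ and *confidence* $\delta$ if, with probability at least $1-\delta$, it outputs a circuit that differs from $f$ on at most an $\varepsilon$ fraction of inputs. Confidence can be amplified, at a small cost in accuracy, by repeating the learner and testing its hypotheses on random inputs.

A learner is *pseudodeterministic on length $n$* if, for each $n$-variable $f$ in the class, there are a set $Q_f$ and an $\varepsilon$-accurate hypothesis $h_f$ such that, with probability at least $1-2^{-n}$, it queries exactly $Q_f$ and outputs $h_f$.

We use the conventions of [OS18] for circuit classes. The class $\mathcal C_d(s)$ consists of $\mathfrak C$-circuits of depth $d$ and size $s$, and $d$ is ignored for classes of unbounded depth. Such circuits have descriptions of length $\mathrm{poly}(s)$ and can be evaluated in polynomial time. Closure under composition means that substituting $\mathfrak C$-circuits for the oracle gates of a $\mathfrak C$-circuit, or of a constant-depth threshold circuit, keeps the depth constant and the size polynomial. The hypotheses of a self-learner can be evaluated from their descriptions by $\mathfrak C$-circuits.

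Under the hypothesis of Theorem 1 there is a *basic learner* $A$. Given $s$ and oracle access to a function of circuit size at most $s$, it outputs a $1/100$-accurate hypothesis with probability at least $2/3$. It halts within time $T(s)=s^{O(1)}$ on every oracle.

To obtain $A$, add dummy variables until there are $s$ variables, learn with accuracy $1/1000$ and confidence $1/10$, and fix the dummy variables at random in the hypothesis. Under the hypothesis of Theorem 3, the same construction gives a basic learner $A_d$ for each $\mathcal C_d(s)$. It is a uniform $\mathfrak C$-circuit of size quasi-polynomial in $s$.

### 2.2 Pseudorandomness

A generator $G$ *$\varepsilon$-fools* a circuit if the acceptance probabilities on uniform inputs and on outputs of $G$ differ by at most $\varepsilon$. Unused output bits are discarded. The next lemma is a version of [OS18, Lemma 7].

**Lemma 4** (Learning with a generator). *Consider a learner with accuracy and confidence $\varepsilon$ that runs in time $t$, for a class of circuits of size at most $t$. Suppose that $G$ $\varepsilon$-fools circuits of a suitable size $t^{O(1)}$. Run the learner with each output of $G$ as its coins. Then the majority vote of the resulting hypotheses is $6\varepsilon$-accurate. For a self-learner, it suffices to fool $\mathfrak C$-circuits of size $t^{O(1)}$ and a suitable constant depth.*

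*Proof.* Fix the target $f$ and an input $x$. A circuit of the stated kind decides, given the coins, whether the hypothesis errs at $x$. Averaged over $x$, this happens with probability at most $2\varepsilon$ for uniform coins, and so with probability at most $3\varepsilon$ under $G$. Now apply Markov's inequality. □

**Theorem 5** ([Uma03]). *There is a constant $b$ such that, from a table $y$ with $\mathsf{CC}(y)\ge S^b$, one can list in deterministic time $\mathrm{poly}(|y|)$ the outputs of a generator that $(1/S)$-fools circuits of size $S$.*

We also need two standard facts.

**Lemma 6** ([Sud97], see [STV01]). *Given $n$ distinct pairs in $\mathbb F\times\mathbb F$ and $t>\sqrt{2Dn}$, at most $2n/t$ univariate polynomials of degree at most $D$ pass through $t$ or more of the pairs. They can be listed in time $\mathrm{poly}(n,|\mathbb F|)$.*

**Lemma 7** ([BR94]). *Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent random variables in $[0,1]$, with mean $\mu$. Then $\Pr[|X-\mu|\ge a]\le 8\big((r\mu+r^2)/a^2\big)^{r/2}$.*

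## 3 Exhaustive search and learning

### 3.1 Programs

A *program of width $m$* is a sequence of functions $\{0,1\}^m\to\{0,1\}$, called *lines*. Each line is specified as a variable, as the NAND of two earlier lines, or as an earlier line with one variable fixed to a constant.

The program comes with a list of output lines. Their values at $0^m$ form the string $\mathsf{out}(\Pi)$. The *size* of $\Pi$ is $m$ plus the number of lines and outputs. By tabulating every line, we can compute $\mathsf{out}(\Pi)$ in time $2^m$ times a polynomial in the size.

**Lemma 8** (Closure properties). *Each of the following can be appended to a program in polynomial time, without increasing its width $m$.*

1. *The outputs of a circuit of size $s$ applied to earlier lines, using $O(s)$ lines.*
2. *The substitution $f(g_1(z),\dots,g_k(z),z)$, for earlier lines $f(x_1,\dots,x_k,z)$ and $g_i(z)$, using $O(k)$ lines.*
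3. *For an earlier line $f(x,z)$, the number of $x$ with $f(x,z)=1$, and the lexicographically first such $x$ (or a default value if there is none). Both are given in binary as functions of $z$, using $\mathrm{poly}(m)$ lines.*

*Proof.* Item 1 is immediate. For item 2, replace $f$ by $(g_i\wedge f|_{x_i=1})\vee(\neg g_i\wedge f|_{x_i=0})$ for $i=1,\dots,k$ in turn.

For item 3, eliminate the variables of $x$ one at a time, adding the counts for the two values of the variable. The first bit of the first witness is $0$ exactly when the count for $f|_{x_1=0}$ is positive. Substitute this bit using item 2, and continue with the next one. □

In particular, programs can quantify over variables and sum over them modulo 2.

### 3.2 Layers

Let $\Pi$ have width $m$ and size at most $M$, and let $h$ be a power of two with $2\le h\le M$. Split the variables into $v=\lceil m/\log h\rceil$ blocks of $\log h$ bits, padding the last block.

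Let $\mathbb F=\mathrm{GF}(q)$, where $q$ is the least power of two with $q\ge16hv$. Identify the values of a block with a set $H\subseteq\mathbb F$ of size $h$. For $a\in H$, let $L_a$ be the polynomial of degree less than $h$ that equals $1$ at $a$ and $0$ elsewhere on $H$. Every line $f$ has a unique extension $\hat f:\mathbb F^v\to\mathbb F$ of degree less than $h$ in each variable.

We list polynomials, called the *$h$-layers* of $\Pi$, by going through the lines in order.

- If $f$ is the $j$-th variable of block $i$, list $\hat f(x)=\sum_{a\in H}a_jL_a(x_i)$, where $a_j$ is the $j$-th bit of $a$.
- If $f$ is $g$ with a variable of block $i$ fixed, list $\hat f(x)=\sum_{a\in H}L_a(x_i)\,\hat g(x|_{x_i=a'})$, where $a'$ is $a$ with that bit fixed.
- If $f$ is the NAND of $g_1$ and $g_2$, list $Q_0=1+\hat g_1\hat g_2$, followed by
$$Q_i(x)=\sum_{a\in H}L_a(x_i)\,Q_{i-1}(x|_{x_i=a}),\qquad i=1,\dots,v.$$
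Each $Q_i$ agrees with $f$ on $H^v$ and has degree less than $h$ in its first $i$ variables. Hence $Q_v=\hat f$.

There are at most $M(v+1)$ layers, each of total degree at most $2hv\le q/8$. A layer can be evaluated in time $\mathrm{poly}(M)$ given oracles for the earlier layers.

The *encoding* of a polynomial $P:\mathbb F^v\to\mathbb F$ is the Boolean function
$$P^*(x,u)=\langle P(x),u\rangle \bmod 2,\qquad u\in\{0,1\}^{\log q}.$$
The recurrences above use only field arithmetic and the fixing of variables to constants. By Lemma 8, we can therefore build in time $\mathrm{poly}(M)$ a program of width $(v+1)\log q$ whose lines include all the encoded layers.

**Lemma 9** (Evaluation by learning). *Suppose that every encoded $h$-layer of $\Pi$ belongs to a class with a basic learner running in time $T$. Then $\mathsf{out}(\Pi)$ can be computed in randomized time $\mathrm{poly}(M,T)$, with error probability at most $2^{-M}$.*

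*Proof.* We obtain, for each layer in turn, a randomized procedure that evaluates it at every point. Let $P$ be the next layer. The earlier procedures answer membership queries to $P^*$. Amplifying the basic learner, we get a circuit $D$ that agrees with $P^*$ on a $49/50$ fraction of inputs.

Let $\tilde P(x)$ be the element $y\in\mathbb F$ for which $\langle y,\cdot\rangle$ is closest to $D(x,\cdot)$. We have $\tilde P(x)=P(x)$ unless $D(x,\cdot)$ has error at least $1/4$. This happens for at most a $0.08$ fraction of $x$.

To evaluate $P$ at an arbitrary $x$, pick $w\in\mathbb F^v$ uniformly and compute $\tilde P(x+tw)$ for all $t\ne0$. With probability at least $2/3$, at most a quarter of these values are wrong. Since $\deg P\le q/8$, Reed–Solomon decoding then recovers $P(x)$.

This procedure uses only $D$, so its cost does not grow from layer to layer. The whole algorithm makes $\mathrm{poly}(M,T)$ calls to such procedures. Repetition brings the total error probability below $2^{-M}$. Finally, the bits of $\mathsf{out}(\Pi)$ are values of layers. □

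## 4 Pseudodeterministic learners for general circuits

### 4.1 A generator of linear width

We need a generator that increases the width by only a constant factor. The construction and its analysis are those of Shaltiel and Umans [SU05]. We give a full proof because we must also compute the generator by a program.

**Lemma 10** (Shaltiel–Umans generators as programs). *There is a constant $c$ for which the following holds. Let $g$ be a line of a program of width $m\le M$. In polynomial time we can add $O(m+\log M)$ variables and $\mathrm{poly}(M)$ lines that compute generators*
$$G_0,\dots,G_{m-1}:\{0,1\}^{O(m+\log M)}\to\{0,1\}^M .$$
*If $\mathsf{CC}(g)>M^c$, then some $G_j$ $(1/10)$-fools all circuits of size $M$.*

*Proof.* **Construction.** Let $H=\mathrm{GF}(M)\subseteq\mathbb F=\mathrm{GF}(q)$, where $q=M^9$. Put $v=\lfloor m/\log M\rfloor+1$ and $J=v\log M$. Then $J>m$ and $\log M\le J\le m+\log M$.

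Let $\pi$ be the first monic polynomial of degree $v$ over $H$ modulo which $X$ has multiplicative order $M^v-1$. Identify $H[X]/(\pi)$ with $H^v$. Let $B$ be the matrix of multiplication by $X$, and let $e$ be the vector representing $1$. The vectors $B^ie$, for $0\le i<M^v-1$, are distinct. The matrix $B$ also acts invertibly on $\mathbb F^v$.

Define $g'$ on $H^v$ by $g'(B^ie)=g(i)$ for $0\le i<2^m$, and $g'=0$ elsewhere. Let $P:\mathbb F^v\to\mathbb F$ extend $g'$ with degree less than $M$ in each variable. For $x\in\mathbb F^v$ and $u\in\{0,1\}^{\log q}$, set
$$G_j(x,u)=\Big(\big\langle P(B^{a2^j}x),u\big\rangle\Big)_{a=1}^{M}.$$

Lemma 8 turns these definitions into a program. A circuit of size $\mathrm{poly}(M)$ computes $X^i \bmod\pi$ from $i$ and $\pi$. Hence $\pi$ is found by a search with one quantifier over $i$, and $g'$ needs one more quantifier. Next, $P(x)$ is a sum over $z\in H^v$ of $g'(z)$ times a product of Lagrange polynomials. Finally, each $G_j$ is obtained by substitution. Altogether we use $O(J)$ variables and $\mathrm{poly}(M)$ lines.

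**Prediction.** Suppose that no $G_j$ fools circuits of size $M$. Put $\rho=1/(10M)$. By the hybrid argument, for each $j$ some output bit of $G_j$ is predicted from the preceding bits with probability at least $1/2+\rho$, by a circuit of size $O(M)$.

For at least a $\rho$ fraction of $x$, the success probability over $u$ is at least $1/2+\rho/2$. Given the preceding values of $P$, we can tabulate the prediction as a function of $u$. By Parseval's identity, at most $\rho^{-2}$ linear functions have that much agreement with it.

After an invertible change of variable, we obtain for each $j$ a circuit of size $\mathrm{poly}(M)$ with the following behaviour. From the values $P(B^{-a2^j}x)$, $1\le a\le M$, it produces a list $\Lambda_j(x)$ of at most $\rho^{-2}$ field elements. For at least a $\rho$ fraction of $x$, the list contains $P(x)$.

**Two curves.** Let $k=8J$ and $r=(m+1)k$. Choose disjoint $k$-subsets $R_*,R_0,\dots,R_{m-1}$ of $\mathbb F\setminus\{0\}$ uniformly at random. Independently, choose a uniform curve $\gamma_1:\mathbb F\to\mathbb F^v$ of degree at most $r$ with $\gamma_1(0)=e$. Let $\gamma_2$ be the unique curve of degree at most $r$ with
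$$\gamma_2(0)=e,\qquad \gamma_2=\gamma_1\text{ on }R_*,\qquad \gamma_2=B^{2^j}\gamma_1\text{ on }R_j .$$
Conditioned on the sets, each curve is uniform among curves of degree at most $r$ that take the value $e$ at $0$. So each curve, taken alone, is independent of the sets, and its values at nonzero points are uniform and $r$-wise independent.

Fix a shift $i$ modulo $M^v-1$, an index $j$, and $b\in\{1,2\}$. The polynomial $p(t)=P(B^i\gamma_b(t))$ has degree at most $D=Mvr=O(M^4)$. Call a polynomial of degree at most $D$ a *candidate* if its value lies in $\Lambda_j(B^i\gamma_b(t))$ for at least $\rho q/4$ values of $t$.

Since $q=M^9$, we have $\rho q/4>\sqrt{2Dq\rho^{-2}}$. By Lemma 6 there are at most $8\rho^{-3}$ candidates, and they can be listed efficiently. Since $\rho(q-1)\ge32r$, Lemma 7 shows that $p$ is a candidate except with probability $8\cdot2^{-r}$.

Let $R=R_j$ if $b=1$, and $R=R_*$ if $b=2$. The candidates depend only on $\gamma_b$, which is independent of $R$. So a given candidate other than $p$ agrees with $p$ on all of $R$ with probability at most $(D/(q-1))^k\le2^{-k}$.

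There are at most $2m2^J$ triples $(i,j,b)$, and
$$2m2^J\big(8\cdot2^{-r}+8000M^3\cdot2^{-8J}\big)<1 .$$
We can therefore fix the sets and curves so that, for every triple, $p$ is the unique candidate that has the correct values on $R$.

**A circuit for $g$.** Let $V_i$ be the table of values of $P$ on the curves $B^i\gamma_1$ and $B^i\gamma_2$. The tables $V_{i-a2^j}$, $1\le a\le M$, give the candidates for both curves at shift $i$.

For $t\in R_j$ we have $B^i\gamma_1(t)=B^{i-2^j}\gamma_2(t)$, and the value of $P$ there is in $V_{i-2^j}$. This selects the right candidate for the first curve. Its values on $R_*$ then select the right candidate for the second curve. Thus one circuit of size $\mathrm{poly}(M)$, which depends on $j$ but not on $i$, computes $V_i$ from those $M$ tables.

Now let $0\le i<2^m$ be the input, and write $i_j=i\bmod2^j$. At stage $j$ we hold $V_{i_j+a2^j}$ for $0\le a<M$. For $j=0$ these tables are hard-wired. We extend the list to $0\le a<2M$, and keep those $a$ whose parity equals bit $j$ of $i$. This gives the tables for stage $j+1$.

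After $m$ stages we hold $V_i$, which contains $P(B^i\gamma_1(0))=g(i)$. Hence $\mathsf{CC}(g)\le M^c$ for an absolute constant $c$. □

### 4.2 Searching for a table that cannot be learned

For the rest of Section 4 we assume the hypothesis of Theorem 1. Let $A$ be the basic learner, with time bound $T(s)\ge s^2$. Put $N=N(M)=\lfloor M^\alpha\rfloor$, where $\alpha>0$ is a small constant, and let $L$ be the least power of two with $L\ge100\,T(N)$.

For $y\in\{0,1\}^L$ and coins $r$, the test $E(y,r)$ runs $A$ with size parameter $N$ and oracle $y$. It accepts if the hypothesis agrees with $y$ on at least $9/10$ of the positions. We choose $\alpha$ so that $E$ has a circuit of size at most $M$, constructible in time $\mathrm{poly}(M)$. The test satisfies
$$\mathsf{CC}(y)\le N\ \Longrightarrow\ \Pr_r[E(y,r)=1]\ge2/3, \tag{1}$$
$$\Pr_{y,r}[E(y,r)=1]\le 2^{T(N)+1}e^{-0.32L}\le1/100. \tag{2}$$
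Inequality (2) is Hoeffding's bound together with a union bound over all hypotheses.

**Lemma 11** (One round). *There is an integer constant $C$ such that the following programs can be built in time $\mathrm{poly}(M)$. Both have size at most $M^C$ and output length $M^3$.*

1. *A program $\mathsf{Start}(M)$ whose output has circuit complexity greater than $N(M)$.*
2. *Given $\Pi$ of width $m$ and size at most $M$, a program $\mathsf{Next}(\Pi,M)$ of width at most $C(m+\log M)$. If some encoded $M$-layer of $\Pi$ has circuit complexity greater than $M^C$, then the output of $\mathsf{Next}(\Pi,M)$ has circuit complexity greater than $N(M)$.*

*Proof.* By counting, some $y\in\{0,1\}^L$ has no circuit of size $N$. The program $\mathsf{Start}(M)$ has variables for a table and for a circuit description. It finds the first such $y$ using Lemma 8, and pads it with zeros.

For item 2, take $h=M$ in Section 3.2. Then $q\le32M^2$, so the encoded layers are lines of a program of width $O(m+\log M)$. With $O(\log M)$ further variables as a selector, combine them into one line $g$. Every encoded layer is a restriction of $g$. The width is now at most $M^2$, so we may apply Lemma 10 to $g$ with $M^2$ in place of $M$.

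For each resulting generator $G_j$, find the first seed $\sigma$ such that
$$\Pr_\tau\big[E(G_j(\sigma),G_j(\tau))=1\big]\le1/2. \tag{3}$$
Let $y_j$ be the first $L$ bits of $G_j(\sigma)$, using a default seed if (3) has no solution. Output the concatenation of all the $y_j$, padded with zeros to length $M^3$. By Lemma 8 this is a program of width $O(m+\log M)$ and size $\mathrm{poly}(M)$.

Take $C\ge2c$, and suppose that some encoded layer has complexity greater than $M^C$. Then so does $g$, and some $G_j$ $(1/10)$-fools circuits of size $M$. In (2), replace first $y$ and then $r$ by an output of $G_j$. The acceptance probability remains at most $0.21$, so (3) has a solution.

Since $G_j$ also fools $E(y_j,\cdot)$, we get $\Pr_r[E(y_j,r)=1]\le0.6$. By (1), $\mathsf{CC}(y_j)>N$. Finally, $y_j$ is a restriction of the output table. □

Note that $y_j$ is hard-wired into the last distinguisher. This is the step that needs non-uniform hardness.

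### 4.3 The iteration

**Theorem 12** (Hard truth tables from a randomized learner). *Assume the hypothesis of Theorem 1. There are constants $M_0$, $K\ge2$ and $\alpha>0$, and a randomized algorithm, with the following properties. On input $i$, the algorithm runs in time $\mathrm{poly}(M_i)$, where $M_i=M_0^{K^i}$. For infinitely many $i$, it outputs with probability at least $1-2^{-M_i}$ a fixed table of length $M_i^3$ and circuit complexity greater than $\lfloor M_i^\alpha\rfloor$.*

*Proof.* Let $K=2C$, and let $M_0$ be a large power of two. We define programs $\Pi_i$, of width $m_i$ and size at most $M_i^C\le M_{i+1}$. Write $u_i=m_i/\log M_i$, and call $i$ *narrow* if $u_i\le2C+1$. Set $\Pi_0=\mathsf{Start}(M_0)$ and
$$\Pi_{i+1}=\begin{cases}\mathsf{Start}(M_{i+1})&\text{if $i$ is narrow,}\\ \mathsf{Next}(\Pi_i,M_{i+1})&\text{otherwise.}\end{cases}$$
Call $i$ *learnable* if all encoded $M_{i+1}$-layers of $\Pi_i$ have circuits of size $M_{i+1}^C$.

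On input $i$, the algorithm builds $\Pi_0,\dots,\Pi_i$ deterministically. If $i$ is narrow, it evaluates $\Pi_i$ by brute force. Otherwise it runs the procedure of Lemma 9 on $\Pi_i$, with $h=M=M_{i+1}$ and size parameter $M_{i+1}^C$. Since $M_{i+1}=M_i^K$, the time is $\mathrm{poly}(M_i)$ in both cases. If $i$ is narrow or learnable, the result is $\mathsf{out}(\Pi_i)$ with the required probability.

If $i$ is not narrow, then
$$u_{i+1}\le\frac{C(m_i+\log M_{i+1})}{\log M_{i+1}}=\frac{u_i}{2}+C<u_i-\frac12 .$$
So there are infinitely many narrow indices, and hence infinitely many $i_0$ with $\Pi_{i_0}=\mathsf{Start}(M_{i_0})$.

Fix such an $i_0$, and let $i\ge i_0$ be the first index that is narrow or learnable. If $i=i_0$, then $\mathsf{out}(\Pi_i)$ has complexity greater than $N(M_i)$ by item 1 of Lemma 11. If $i>i_0$, then $i-1$ is neither narrow nor learnable, and item 2 gives the same conclusion. In both cases the algorithm succeeds on input $i$. □

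Call the indices provided by Theorem 12 *good*.

*Proof of Theorem 2.* The advice bit for length $n$ says whether $n=3\log M_i$ for a good $i$. If so, run the algorithm of Theorem 12 and use its output as the truth table on this length. Otherwise reject. The time is $2^{O(n)}$, and on the good lengths the circuit complexity exceeds $\lfloor2^{\alpha n/3}\rfloor$. □

*Proof of Theorem 1.* Take a polynomial time learner for size $n^k$ with accuracy and confidence $\varepsilon/6$. By Lemma 4 and Theorem 5, there is a constant $a\ge1$ such that any table $y$ with $\mathsf{CC}(y)\ge n^a$ gives a deterministic $\varepsilon$-accurate learner running in time $\mathrm{poly}(n,|y|)$.

On length $n$, let $i(n)$ be the least $i$ with $N(M_i)\ge n^a$. Then $n\le M_{i(n)}\le n^{O(1)}$. Run the algorithm of Theorem 12 on $i(n)$, which makes no queries to the target. Then run the deterministic learner with the resulting table.

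If $i(n)$ is good, the table is fixed with probability at least $1-2^{-n}$, and so are the queries and the hypothesis. Finally, $((n+1)/n)^a$ tends to $1$, while $N(M_i)/N(M_{i-1})$ tends to infinity. So every large $i$ equals $i(n)$ for some $n$, and infinitely many $n$ have $i(n)$ good. □

## 5 Pseudodeterministic learners from self-learners

The reconstruction in Lemma 10 has large depth. For Theorem 3 we use a generator with a longer seed and a constant-depth reconstruction. To compensate, we let $M_i$ grow faster.

### 5.1 A generator with constant-depth reconstruction

**Lemma 13.** *Let $m\le M$, let $q$ be the least power of two with $q\ge32m$, and let $P:\mathrm{GF}(q)^m\to\mathrm{GF}(q)$ have degree at most $4m$. There is a generator $G_P$ with $M$ output bits and seed length $(m\log M)^{O(1)}$ such that:*

1. *$G_P$ is computed by a circuit with $P^*$-gates that can be built in time $\mathrm{poly}(M)$.*
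2. *If $G_P$ does not $(1/M)$-fool $D$, then $P^*$ is computed exactly by a constant-depth threshold circuit of size $\mathrm{poly}(M)$ with $D$-gates.*

*Proof.* Put $\eta=1/(20(4m+1))$ and $k=\lceil4\eta^{-1}\log M\rceil$. Let $F$ be the XOR of $k$ independent copies of $P^*$. It has $\ell=k(m+1)\log q\ge\log M$ inputs.

By [NW94], one can build in time $\mathrm{poly}(M)$ a family of $M$ sets of size $\ell$, in a universe of size $O(\ell^2)$, with pairwise intersections at most $\log M$. The generator $G_P$ applies $F$ to the restrictions of its seed to these sets. This gives item 1.

Suppose that $G_P$ does not fool $D$. The reconstruction of [NW94] gives a circuit $D'$ that computes $F$ with probability at least $1/2+1/M^2$. It consists of one $D$-gate, possibly negated, applied to table lookups on at most $\log M$ bits each.

The proof of the XOR lemma by hard-core sets [Imp95] (see also [GNW11]) gives the following statement. If $D'$ computes the $k$-fold XOR of a function with advantage $\beta>4(1-\eta)^k$, then a majority of $\mathrm{poly}(1/\beta,1/\eta)$ restrictions of $D'$ and their negations computes that function with error at most $\eta$. Here $(1-\eta)^k\le M^{-4}$, so we obtain such a circuit for $P^*$.

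Decoding in $u$, as in Lemma 9, now gives $P$ on all but a $4\eta$ fraction of points. For any $x$, the values at $4m+1$ fixed nonzero positions on a random line through $x$ are all correct with probability at least $4/5$. In that case a fixed linear combination of them equals $P(x)$. By a Chernoff bound, some fixed list of $O(m\log q)$ directions gives the correct majority for every $x$.

These steps use counting, comparisons and $\mathrm{GF}(2)$-linear maps on $\mathrm{poly}(m)$ bits. They therefore have constant-depth threshold circuits of polynomial size, as does the final inner product with $u$. □

### 5.2 Proof of Theorem 3

**Reduction to hard tables.** Take a self-learner for $\mathcal C_d(n^k)$ with accuracy and confidence $\varepsilon/6$. By Lemma 4, it suffices to $(1/S)$-fool $\mathcal C_{d_1}(S)$, for a constant $d_1$ and a quasi-polynomial $S=S(n)\ge n$.

Let $y$ be a table of length quasi-polynomial in $n$. Apply Lemma 13, with $M=S$, to the multilinear extension of $y$. The seed length is polylogarithmic in $n$. By closure under composition, the generator fools $\mathcal C_{d_1}(S)$ unless $y\in\mathcal C_{d_2}(R(n))$. Here $d_2$ is a constant and $R(n)=2^{(\log n)^a}$ for a constant $a\ge1$. So it is enough to construct tables that are hard for $\mathcal C_{d_2}$.

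**One round.** Define the test $E$ as in Section 4.2, using the basic learner $A_{d_2}$ and
$$N=N(M)=\big\lfloor2^{(\log M)^\alpha}\big\rfloor .$$
We take the time bound $T(N)$ to exceed the description length of circuits in $\mathcal C_{d_2}(N)$. Statements (1) and (2) hold, with $y\in\mathcal C_{d_2}(N)$ in place of $\mathsf{CC}(y)\le N$.

The test answers queries by table lookup, evaluates the hypothesis on all $L$ inputs, and applies a threshold gate. Since $A_{d_2}$ is a self-learner, $E$ is a $\mathfrak C$-circuit of some constant depth $d_3$. For a small enough constant $\alpha>0$, it has size at most $M$, both as a $\mathfrak C$-circuit and as an ordinary circuit.

Let $\mathsf{Start}(M)$ output the first $y\in\{0,1\}^L$ outside $\mathcal C_{d_2}(N)$. To define $\mathsf{Next}(\Pi,M)$, take the $2$-layers of $\Pi$. They have the parameters of Lemma 13, and there are at most $M(M+1)$ of them. For each layer $P$, perform the search (3) with the generator $G_P$, and output the concatenation of the resulting tables. Pad the outputs of both programs to length $M^4$.

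By Lemma 8, Lemma 13 and closure under composition, there are integer constants $C$ and $d_4$ with the following properties.

- Both programs have size at most $M^C$ and can be built in time $\mathrm{poly}(M)$.
- If $\Pi$ has width $m$, then $\mathsf{Next}(\Pi,M)$ has width at most $(m\log M)^C$.
- If an encoded layer $P^*$ of $\Pi$ lies outside $\mathcal C_{d_4}(M^C)$, then $G_P$ $(1/M)$-fools $\mathcal C_{d_3}(M)$.

The proof of Lemma 11 applied the generator only to restrictions of $E$, which lie in $\mathcal C_{d_3}(M)$. So in the third case the output of $\mathsf{Next}(\Pi,M)$ lies outside $\mathcal C_{d_2}(N(M))$.

**The iteration.** Define $M_i$ by $\log M_{i+1}=(\log M_i)^{2C}$, and put
$$u_i=\frac{\log m_i}{\log\log M_i}.$$
Define narrow indices and the programs $\Pi_i$ by the same rules as in Theorem 12. Call $i$ learnable if all encoded $2$-layers of $\Pi_i$ lie in $\mathcal C_{d_4}(M_{i+1}^C)$. If $i$ is not narrow, then once more
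$$u_{i+1}\le\frac{C(\log m_i+\log\log M_{i+1})}{\log\log M_{i+1}}=\frac{u_i}{2}+C .$$
The argument of Theorem 12 therefore gives infinitely many $i$ that are narrow or learnable and satisfy $\mathsf{out}(\Pi_i)\notin\mathcal C_{d_2}(N(M_i))$.

If $i$ is narrow, then $m_i\le(\log M_i)^{2C+1}$, and we evaluate $\Pi_i$ by brute force. Otherwise we apply Lemma 9 with the basic learner $A_{d_4}$. Both take time quasi-polynomial in $M_i$. The learner $A_{d_4}$ is run with truly random coins and never has to be fooled, so the choice of depths is not circular.

On length $n$, use the least $i$ with $N(M_i)\ge R(n)$. Then $M_i$ is quasi-polynomial in $n$. Since $R(n+1)/R(n)$ tends to $1$, every large $i$ is used for some $n$. The proof ends as for Theorem 1. □

### 5.3 The assumption on the class

Theorem 1 cannot be extended to every learnable class without proving an unconditional exponential lower bound. The following example adapts the argument of [OS18, Section 4].

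**Proposition 14.** *Let $\mathcal D_n$ consist of the $n$-variable functions of circuit size at most $n^2$ that are either identically zero or accept at least a $1-1/n$ fraction of inputs. This class is learnable to any constant accuracy in randomized polynomial time. Suppose that it is pseudodeterministically learnable to accuracy $1/10$ in polynomial time on infinitely many lengths. Then some language in $\mathsf{BPE}$ with linear advice requires circuits of size $2^{\Omega(k)}$ on infinitely many input lengths $k$.*

*Proof.* For large $n$, a randomized learner can query one random point and output the corresponding constant.

Suppose that a learner runs in time $n^c$ and is pseudodeterministic on a large length $n$. Let $Q$ be its query set for the zero function. Put $k=\lceil(c+1)\log n\rceil$, and let $\varphi$ accept the $k$-bit strings that are not prefixes of points of $Q$. Given $n$ as advice, $\varphi$ is computable in randomized time $2^{O(k)}$.

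Viewed as a function of $n$ variables, $\varphi$ vanishes on $Q$ and accepts at least a $1-1/n$ fraction of inputs. With high probability, the learner therefore outputs the same hypothesis for $\varphi$ as for the zero function. Hence $\varphi\notin\mathcal D_n$, and so $\mathsf{CC}(\varphi)>n^2-n=2^{\Omega(k)}$. □
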